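\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{exa}{Example}[section]
\newtheorem{definition}[exa]{Definition}
\newtheorem{theorem}[exa]{Theorem}
\newtheorem{proposition}[exa]{Proposition}
\newtheorem{corollary}[exa]{Corollary}
\newtheorem{lemma}[exa]{Lemma}

\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\Obs}{\mathcal O}
\newcommand{\Ran}{\mathcal R}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\LP}{\mathcal L_{\mathit{PAKC}}}
\newcommand{\LH}{\mathcal L_{H}}
\newcommand{\Kw}{\mathit{Kw}\,}
\newcommand{\Do}{\mathsf{Do}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\ax}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\fm}[1]{\mathsf{#1}}
\newcommand{\pa}[1]{\medskip\noindent\textbf{#1}\ }

\title{Planning Interventions:\\ A complete logic of experiments on finite causal models with unknown and cyclic laws}
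\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barbero, Schulz, Vel\'azquez-Quesada and Xie proposed a logic in which an agent learns by intervening on a causal model and watching its observables. Their axiomatization assumes that the causal laws are recursive and known to the agent. We keep their single agent and finite signatures, and remove both assumptions. We also add an operator saying that the agent has an adaptive plan of experiments that ensures a goal. We give sound and strongly complete axiomatizations for six classes of models. For the original class this also repairs the earlier system, whose axiom for merging consecutive interventions is unsound for epistemic consequents. We then determine the complexity of satisfiability, with the signature as part of the input. Without plans it is NEXPTIME-complete in all six classes. With plans it is AEXP(poly)-complete if the laws are known and have unique solutions, EXPSPACE-complete if they are known but arbitrary, and 2NEXPTIME-complete if they need not be known.
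\end{abstract}

\section{Introduction}

An experimenter seldom knows the mechanism she is studying, and she seldom stops after one trial. She changes something, reads her instruments, and lets the reading decide what to change next. A logic of experiments should therefore record what has been seen along the way, allow for ignorance of the causal laws, and be able to say that some procedure will settle a question. Here is a variation on an example of \citet{BSVX}.

\begin{exa}\label{ex}
An agent can see the button and the lamp of a flashlight, but not its inside.
(a) She knows that the lamp shines exactly when the button is down and the battery is charged. She presses the button, sees no light, and lets go. The flashlight is back in its old state, but now she knows that the battery is empty.
(b) She knows that the battery is charged, but not whether the button is wired to the lamp. By pressing it she can find out which law the flashlight obeys.
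\end{exa}

The main result of \citet[Theorem 5.6]{BSVX} is an axiomatization of a language $\LP$ with interventions, knowledge and announcements, over epistemic causal models with observables.\footnote{All references to that paper are to its extended arXiv version of November 2021. We have not compared it with the journal version.} It extends the logic of \citet{BSSVX}, in which interventions carry no information. The signature is finite, and there is one agent, who knows a recursive system of laws. Case (b) is thus excluded. The authors leave uncertainty about the laws and cyclic laws with unique solutions for future work, and they set general cyclic laws aside. Their semantics handles case (a) correctly, but one of their axioms does not.

We improve their theorem, still for one agent and finite signatures, in three ways.
\begin{itemize}
\item \emph{Models.} The laws may be known or unknown, and they may be recursive, uniquely solvable or arbitrary. Each of the six resulting classes gets a sound and strongly complete axiomatization (Theorem~\ref{thm:ax}). This includes a correct one for the original logic.
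\item \emph{Language.} The axiomatizations also cover formulas $H_\Lambda\varphi$, which say that the agent can ensure $\varphi$ by an adaptive plan of experiments from a finite repertoire $\Lambda$. Over a fixed signature this operator can be eliminated, but with unknown laws the cost is at least exponential (Corollary~\ref{cor}).
\item \emph{Complexity.} We find the exact complexity of satisfiability for both languages and all six classes (Theorem~\ref{thm:cx}). The lower bounds use only binary variables and one observable.
\end{itemize}

Several ingredients come from earlier work. For cyclic laws we let a counterfactual quantify over all solutions, as in \citet{Hal}. Following \citet{GP}, that paper axiomatizes the same three kinds of laws for a language without knowledge. Sets of possibilities with differing laws are the generalized causal teams of \citet{BY}, and \citet{Bar} axiomatizes interventions with several outcomes on teams. These logics have no observables. The operator $H_\Lambda$ is the strategic knowing-how of \citet{FHLW} (see also \citealp{LW}), applied to experiments. Those papers study it over arbitrary transition systems, in a language that does not name actions. Our completeness proof uses reduction axioms \citep{Pla} and the usual induction rule for least fixed points \citep{Koz}. In the lower bounds we express dependence by knowledge after inspecting variables \citep{Bal,EGW}, and we use a set of possibilities as a large memory, as is done in planning under partial observability \citep{Rin}.

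Sections~\ref{sec:cm} and~\ref{sec:ecm} introduce the models. Section~\ref{sec:lim} shows where the earlier system fails. Section~\ref{sec:plans} adds plans and states the results, and Section~\ref{sec:con} concludes. The main proofs are in the Appendix.

\section{Causal models}\label{sec:cm}

\pa{The structure.} A \emph{signature} $\langle\U,\V,\Obs,\Ran\rangle$ consists of disjoint finite sets $\U$ and $\V$ of exogenous and endogenous variables, with $\W:=\U\cup\V$ non-empty, a set $\Obs\subseteq\W$ of observables, and a finite non-empty range $\Ran(X)$ for each $X\in\W$.

An \emph{assignment} gives values in their ranges to some of the variables. It is a \emph{valuation} if its domain is $\W$, and an \emph{observation} if its domain is $\Obs$. The assignment $a\cdot b$ agrees with $b$ on $\dom b$ and with $a$ on $\dom a\setminus\dom b$. For a valuation $s$, we write $s_{-V}$ for its restriction to $\W\setminus\{V\}$.

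\begin{definition}[Laws, systems and worlds]
A \emph{law} $F$ contains, for each $V\in\V$, a function $F_V$ from the assignments with domain $\W\setminus\{V\}$ to $\Ran(V)$. A \emph{system} is a pair $(F,u)$, where $u$ is an assignment with domain $\U$. For an assignment $a$, an \emph{$a$-solution} of $(F,u)$ is a valuation $s$ that extends $u\cdot a$ and satisfies
\[ s(V)=F_V(s_{-V})\qquad\text{for all }V\in\V\setminus\dom a. \]
A \emph{world} is a pair $(F,s)$ such that $s$ is an $\emptyset$-solution of $(F,s|_\U)$. We call $(F,s|_\U)$ the system of this world.
\end{definition}

A variable $X\neq V$ is a \emph{parent} of $V$ if $F_V$ takes different values on two assignments that differ only at $X$. A law $F$ is \emph{recursive} if its parent relation has no cycle. It is a \emph{unique-solution} law if $(F,u)$ has exactly one $a$-solution for all $u$ and $a$. Every recursive law is a unique-solution law. An arbitrary law may have several $a$-solutions, or none.

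\pa{Interventions.} The law $F_a$ results from $F$ by replacing $F_V$ with the constant $a(V)$ for every $V\in\V\cap\dom a$. The $b$-solutions of $(F_a,u)$ are the $(a|_\V\cdot b)$-solutions of $(F,u)$. So passing from $F$ to $F_a$ preserves unique solvability. It also preserves recursiveness, since it creates no parents.

\begin{definition}[Successors]
The \emph{$a$-successors} of a world with system $(F,u)$ are the worlds $(F_a,t)$ such that $t$ is an $a$-solution of $(F,u)$.
\end{definition}

\begin{lemma}\label{lem:seq}
If $v$ is an $a$-successor of $w$, then the $b$-successors of $v$ are exactly the $(a\cdot b)$-successors of $w$.
\end{lemma}
\begin{proof}
If $w$ has system $(F,u)$, then $v$ has system $(F_a,u')$ with $u'=(u\cdot a)|_\U$. Its $b$-solutions are the $(a|_\V\cdot b)$-solutions of $(F,u')$, which are the $(a\cdot b)$-solutions of $(F,u)$. Moreover, $(F_a)_b=F_{a\cdot b}$.
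\end{proof}

\section{Epistemic causal models}\label{sec:ecm}

\begin{definition}[Model, experiment]
A \emph{model} is a non-empty set $T$ of worlds whose valuations all extend the same observation. It has \emph{known laws} if all its worlds have the same law. For an assignment $a$ and an observation $o$, let $T_a^o$ be the set of those $a$-successors of worlds in $T$ whose valuations extend $o$. If $T_a^o$ is non-empty, then $o$ is an \emph{outcome} of the experiment $a$ in $T$.
\end{definition}

We consider \emph{six classes} of models. The laws are required to be recursive, required to be unique-solution, or left arbitrary. In each case, known laws may or may not be required. Each class is closed under taking non-empty subsets and under passing from $T$ to a non-empty $T_a^o$.

\begin{definition}[Language $\LP$]
The formulas of $\LP$ are given by
\[ \varphi::=X{=}x\mid\neg\varphi\mid\varphi\wedge\varphi\mid K\varphi\mid[\varphi!]\varphi\mid[a]\varphi, \]
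where $x\in\Ran(X)$ and $a$ is an assignment. They are evaluated at a world $w=(F,s)$ of a model $T$, with the usual Boolean clauses and the following ones.
\begin{center}
\begin{tabular}{l@{\quad iff\quad}l}
$T,w\models X{=}x$ & $s(X)=x$,\\
$T,w\models K\varphi$ & $T,v\models\varphi$ for all $v\in T$,\\
$T,w\models[\alpha!]\varphi$ & $T,w\models\alpha$ implies $\{v\in T: T,v\models\alpha\},w\models\varphi$,\\
$T,w\models[a]\varphi$ & $T_a^{o(v)},v\models\varphi$ for all $a$-successors $v$ of $w$.
\end{tabular}
\end{center}
Here $o(v)$ is the restriction of the valuation of $v$ to $\Obs$.
\end{definition}

On models with known recursive laws, this is the semantics of \citet[Definitions 5.2--5.4]{BSVX}.

We write $\langle a\rangle\varphi$ for $\neg[a]\neg\varphi$, $\Kw\varphi$ for $K\varphi\vee K\neg\varphi$, and $\bar a$ for $\bigwedge_{X\in\dom a}X{=}a(X)$. A formula is \emph{plain} if it is a Boolean combination of atoms $X{=}x$. It is \emph{basic} if it is an atom or has the form $[a]\theta$ with $\theta$ plain. The truth value of a basic formula depends on the world alone.

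Let $X\rightsquigarrow V$ be the disjunction of all formulas $[r]V{=}y\wedge[r']V{=}y'$ in which $y\neq y'$, and $r,r'$ have domain $\W\setminus\{V\}$ and differ only at $X$. It holds at a world exactly when $X$ is a parent of $V$ there.

\section{Limitations of the earlier system: Merging experiments}\label{sec:lim}

The system $\mathsf L^O_{\mathit{PAKC}}$ of \citet{BSVX} contains the axiom
\[ \ax{A_{[][]}}:\qquad[a][b]\varphi\leftrightarrow[a\cdot b]\varphi. \]
The completeness proof there applies it to arbitrary $\varphi$, whereas the soundness argument covers only formulas without knowledge and announcements.

\begin{proposition}
The scheme $\ax{A_{[][]}}$, with arbitrary $\varphi\in\LP$, is not valid on models with observables and known recursive laws.
\end{proposition}
\begin{proof}
We formalize Example~\ref{ex}(a). Take binary exogenous variables $P$ (button) and $B$ (battery), an endogenous variable $L$ with law $L=P\wedge B$, and $\Obs=\{P,L\}$. Let $T$ consist of the two worlds with $P=L=0$, and let $w$ be the one with $B=0$. The experiment $P{=}1$ gives different observations in the two worlds, so $T,w\models[P{=}1][P{=}0]K(B{=}0)$. The merged experiment is $P{=}0$, which leaves $T$ unchanged. Hence $T,w\not\models[P{=}0]K(B{=}0)$.
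\end{proof}

A later intervention overrides the physical effect of an earlier one, but the agent keeps what she has seen. A long series of experiments can therefore reveal more than any single experiment, and it becomes natural to quantify over such series.

\section{Semantics with plans}\label{sec:plans}

An experiment $a$ is \emph{executable} in $T$ if every world of $T$ has an $a$-successor. For unique-solution laws this is always the case.

\begin{definition}[Plan]
Let $\Lambda$ be a finite set of assignments. A \emph{$\Lambda$-plan} for $T$ is a finite tree whose nodes are labelled with models, with $T$ at the root. An inner node labelled $T'$ also carries an experiment $a\in\Lambda$ that is executable in $T'$, and it has one child, labelled $(T')_a^o$, for each outcome $o$. The plan \emph{achieves} $\varphi$ if $T',v\models\varphi$ for every leaf label $T'$ and every $v\in T'$.
\end{definition}

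\begin{definition}[Language $\LH$]
The language $\LH$ extends the grammar of $\LP$ with formulas $H_\Lambda\varphi$, where $\Lambda$ is written out as a list. We put $T,w\models H_\Lambda\varphi$ iff some $\Lambda$-plan for $T$ achieves $\varphi$.
\end{definition}

For Example~\ref{ex}(b), take two worlds with $B=1$ and $P=L=0$, one with the law $L=P\wedge B$ and one with the law $L=0$. Then $\Kw(P\rightsquigarrow L)$ is false, but $H_{\{P=1\}}\Kw(P\rightsquigarrow L)$ is true.

\pa{Axiom system.} Put $\Do_a\varphi:=K(\langle a\rangle\top\wedge[a]\varphi)$. The axiom system of each class contains all of Table~\ref{tbl} except the last block. From that block we add \ax{Det} for unique-solution laws, \ax{Rec} for recursive laws, and \ax{KL} for known laws. As usual, $\Gamma\vdash\varphi$ means that $\bigwedge\Gamma_0\to\varphi$ is a theorem for some finite $\Gamma_0\subseteq\Gamma$.

Axiom \ax{Seq} is what remains of $\ax{A_{[][]}}$. Axioms \ax{PR} and \ax{OL} replace the prediction axiom of \citet{BSVX}. Together they say that, after outcome $o$, the agent knows exactly what she knew would hold in case of $o$. Axioms \ax{OC}, \ax{Rec} and \ax{KL} are taken, up to notation and simplification, from that paper.

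\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\toprule
\ax{P}, \ax{MP} & propositional tautologies and modus ponens\\
\ax{S5} & axioms \ax{K}, \ax{T}, \ax{4}, \ax{5} and necessitation for $K$\\
\ax{Nor} & $[a](\varphi\to\psi)\to([a]\varphi\to[a]\psi)$; from $\varphi$ infer $[a]\varphi$\\
\midrule
\ax{Val} & $\bigvee_{x\in\Ran(X)}X{=}x$; \quad $\neg(X{=}x\wedge X{=}x')$ for $x\ne x'$\\
\ax{Eff} & $[a]\bar a$\\
\ax{Fun} & $\langle r\rangle\top\wedge\bigvee_{y\in\Ran(V)}[r]V{=}y$\\
\ax{Sol} & $\langle a\rangle\bar s\leftrightarrow\bigwedge_{U\in\U\setminus\dom a}U{=}s(U)\wedge\bigwedge_{V\in\V\setminus\dom a}[s_{-V}]V{=}s(V)$, for $s\supseteq a$\\
\ax{Act} & $\bar s\to\langle\emptyset\rangle\bar s$\\
\ax{Seq} & $[a\cdot b]\theta\to[a][b]\theta$; \quad $\neg[a\cdot b]\theta\to[a]\neg[b]\theta$\\
\midrule
\ax{OC} & $\bar o\to K\bar o$\\
\ax{PR} & $K[a](\bar o\to\varphi)\to[a](\bar o\to K\varphi)$\\
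\ax{OL} & $\neg K[a](\bar o\to\varphi)\to[a](\bar o\to\neg K\varphi)$\\
\midrule
\ax{Ann} & $[\alpha!]\beta\leftrightarrow(\alpha\to\beta)$; \quad $[\alpha!]\neg\varphi\leftrightarrow(\alpha\to\neg[\alpha!]\varphi)$;\\
 & $[\alpha!](\varphi\wedge\psi)\leftrightarrow([\alpha!]\varphi\wedge[\alpha!]\psi)$; \quad $[\alpha!]K\varphi\leftrightarrow(\alpha\to K[\alpha!]\varphi)$\\
\ax{RE_!} & from $\varphi\leftrightarrow\psi$ infer $[\alpha!]\varphi\leftrightarrow[\alpha!]\psi$\\
\midrule
\ax{H_0} & $K\varphi\to H_\Lambda\varphi$\\
\ax{H_1} & $\Do_aH_\Lambda\varphi\to H_\Lambda\varphi$, for $a\in\Lambda$\\
\ax{Ind} & from $K\varphi\to\psi$ and $\Do_a\psi\to\psi$ for all $a\in\Lambda$, infer $H_\Lambda\varphi\to\psi$\\
\midrule
\ax{Det} & $\langle a\rangle\theta\leftrightarrow[a]\theta$\\
\ax{Rec} & $\neg(V_0\rightsquigarrow V_1\wedge\dots\wedge V_k\rightsquigarrow V_0)$, for distinct $V_0,\dots,V_k\in\V$, $k\ge1$\\
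\ax{KL} & $[r]V{=}y\to K[r]V{=}y$\\
\bottomrule
\end{tabular}
\caption{Axioms and rules. Here $\theta$ is plain, $\beta$ is basic, $s$ is a valuation, $o$ is an observation, $V\in\V$, and $r$ has domain $\W\setminus\{V\}$.}
\label{tbl}
\end{table}

\begin{theorem}[Axiom systems]\label{thm:ax}
For every finite signature and each of the six classes, the corresponding axiom system is sound and strongly complete for $\LH$. Without \ax{H_0}, \ax{H_1} and \ax{Ind}, it is sound and strongly complete for $\LP$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ax}.
\end{proof}

\pa{Complexity.} The satisfiability problem of a class takes as input a signature, with its ranges listed, and a formula. It asks whether the formula holds at some world of some model in the class. Below, AEXP(poly) is alternating exponential time with polynomially many alternations, and 2NEXPTIME is nondeterministic doubly exponential time.

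\begin{theorem}[Complexity]\label{thm:cx}
Satisfiability is complete, under polynomial-time reductions, for the following complexity classes.
\begin{center}
\begin{tabular}{lll}
\toprule
Laws & $\LP$ & $\LH$\\
\midrule
known; recursive or unique-solution & NEXPTIME & AEXP(poly)\\
known; arbitrary & NEXPTIME & EXPSPACE\\
not necessarily known; any of the three kinds & NEXPTIME & 2NEXPTIME\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds hold for signatures with binary variables, one observable and at most two endogenous variables, and for formulas without announcements.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cx}.
\end{proof}

The three entries on the right have different sources. With a known law and unique solutions, the outcomes of an experiment partition exponentially many possibilities, so a plan has exponential size. With several solutions, the outcome can be chosen by an opponent, and planning becomes a game of exponential length. With unknown laws, a single possibility already contains an exponentially large table.

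\citet[end of Section 5]{BSVX} announce that their logic with observables embeds into the one without, at some cost in formula size. The reductions show that this cost is at least exponential, and they give a similar bound for plans.

\begin{corollary}[Succinctness]\label{cor}
There are formulas $\varphi_n\in\LP$ and $\psi_n\in\LH$, of size polynomial in $n$ together with their signatures, with the following properties.
\begin{enumerate}
\item[(i)] In each of the six classes, let $\chi\in\LP$, evaluated as if $\Obs$ were empty, hold at the same pointed models as $\varphi_n$. Then $\chi$ has length at least $2^n-1$.
\item[(ii)] In each of the three classes that do not require known laws, every formula of $\LP$ equivalent to $\psi_n$ has length at least $2^n$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\section{Conclusions}\label{sec:con}

A complete logic of learning from experiments needs neither recursive nor known laws. Each of these assumptions is one additional axiom scheme over a common system. They make no difference to the complexity of the original language, but they determine the complexity once plans can be expressed.

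We have kept one agent and finite signatures, and the agent always knows which intervention is performed. The elimination of plans relies on there being finitely many models. We leave open what happens when plans may draw on an infinite repertoire of experiments, or when several experimenters act without seeing each other's interventions.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:ax}}\label{app:ax}

Fix a signature, one of the six classes, and its axiom system.

\pa{Soundness.} The class is closed under experiments and announcements, so the necessitation rules and \ax{RE_!} preserve validity. The modal axioms, \ax{Val}, \ax{Eff}, \ax{Act}, \ax{OC} and \ax{Det} follow directly from the definitions. If $r$ has domain $\W\setminus\{V\}$, then a world with law $F$ has exactly one $r$-successor, in which $V$ has the value $F_V(r)$. This gives \ax{Fun}, \ax{Rec} and \ax{KL}, and it shows that \ax{Sol} restates the definition of an $a$-solution. Axiom \ax{Seq} follows from Lemma~\ref{lem:seq}. The first equivalence in \ax{Ann} holds because basic formulas depend on the world alone, and the other three are the standard ones.

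The formula $K[a](\bar o\to\varphi)$ holds in $T$ iff $\varphi$ holds at every world of $T_a^o$. The $a$-successors that satisfy $\bar o$ are evaluated in $T_a^o$, so $K\varphi$ is true at all of them in that case, and at none of them otherwise. This gives \ax{PR} and \ax{OL}.

Finally, $\Do_a\psi$ holds in $T$ iff $a$ is executable and $\psi$ holds throughout $T_a^o$ for every outcome $o$. The one-node plan gives \ax{H_0}, and joining plans under a new root gives \ax{H_1}. Suppose that the premises of \ax{Ind} are valid and that a plan achieves $\varphi$. The first premise makes $\psi$ true throughout every leaf. The others carry this from the children of a node to the node, and hence to the root.

\pa{Completeness, step 1: a canonical model.} Call a formula \emph{static} if it is built from basic formulas with $\neg$, $\wedge$ and $K$.

\begin{lemma}\label{lem:can}
Every consistent set of static formulas is satisfiable in the class.
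\end{lemma}
\begin{proof}
We first associate a world with each maximally consistent set $\Delta$. By \ax{Val} there is exactly one valuation $s_\Delta$ with $\bar s_\Delta\in\Delta$. Let $u=s_\Delta|_\U$. For $V\in\V$ and $r$ with domain $\W\setminus\{V\}$, axioms \ax{Fun}, \ax{Val} and \ax{Nor} give exactly one $y$ with $[r]V{=}y\in\Delta$. Put $F^\Delta_V(r):=y$. Then, for all $a$ and $s$,
\[ \langle a\rangle\bar s\in\Delta\quad\text{iff}\quad s\text{ is an $a$-solution of }(F^\Delta,u). \]
For $s\supseteq a$ this is \ax{Sol}. Otherwise both sides fail, the left one by \ax{Eff} and \ax{Val}. In particular, by \ax{Act}, the pair $w_\Delta:=(F^\Delta,s_\Delta)$ is a world.

By \ax{Val}, a plain formula is provably equivalent to the disjunction of the $\bar s$ over the valuations $s$ that satisfy it. Also, $\langle a\rangle$ distributes over disjunctions. Hence a basic formula is true at $w_\Delta$ iff it belongs to $\Delta$, and the same holds for Boolean combinations of basic formulas.

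If \ax{Rec} is an axiom, it is therefore true at $w_\Delta$, and $F^\Delta$ is recursive. If \ax{Det} is an axiom, its instances with $\theta=\top$ and $\theta=\bar s$ show that $(F^\Delta,u)$ has exactly one $a$-solution for every $a$. For any other $u'$, the $a$-solutions of $(F^\Delta,u')$ are the $(u'\cdot a)$-solutions of $(F^\Delta,u)$. So $F^\Delta$ is a unique-solution law.

Now extend the given set to a maximally consistent set $\Gamma$. Let $\mathcal D$ be the collection of maximally consistent sets that contain the same formulas $K\varphi$ as $\Gamma$. The standard argument for S5 \citep{FHMV} shows that $K\varphi\in\Gamma$ iff $\varphi\in\Delta$ for all $\Delta\in\mathcal D$. Put $T:=\{w_\Delta:\Delta\in\mathcal D\}$. By \ax{OC} its worlds share an observation, and if \ax{KL} is an axiom they share a law. So $T$ is in the class.

By induction on static $\varphi$, we have $T,w_\Delta\models\varphi$ iff $\varphi\in\Delta$, for all $\Delta\in\mathcal D$. The basic case was shown above, the Boolean cases are immediate, and the case of $K$ is the stated property of $\mathcal D$. Take $\Delta=\Gamma$.
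\end{proof}

Call a formula \emph{reducible} if it is provably equivalent to a static one. By soundness and Lemma~\ref{lem:can}, every valid reducible formula is a theorem.

\pa{Completeness, step 2: interventions and announcements.}

\begin{lemma}\label{lem:red}
If $\alpha$ and $\varphi$ are reducible, so are $\neg\varphi$, $\alpha\wedge\varphi$, $K\varphi$, $[\alpha!]\varphi$ and $[a]\varphi$.
\end{lemma}
\begin{proof}
The first three cases are clear. In the last two we may assume, by \ax{RE_!} and \ax{Nor}, that $\varphi$ is static. For $[\alpha!]\varphi$, use \ax{Ann} and induction on $\varphi$.

For $[a]\varphi$ we use induction on the nesting depth of $K$ in $\varphi$. Write $\varphi$ as a Boolean combination of atoms and of formulas $\chi_1,\dots,\chi_k$, each of the form $[b]\theta$ or $K\psi$. For an observation $o$, put
\[ \chi_i^o:=[a\cdot b]\theta\ \text{ if }\chi_i=[b]\theta,\qquad
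\chi_i^o:=K[a](\bar o\to\psi)\ \text{ if }\chi_i=K\psi. \]
Each $\chi_i^o$ is reducible, in the second case by the induction hypothesis. By \ax{Seq}, \ax{PR} and \ax{OL},
\[ \vdash\chi_i^o\to[a](\bar o\to\chi_i),\qquad\vdash\neg\chi_i^o\to[a](\bar o\to\neg\chi_i). \]
For $I\subseteq\{1,\dots,k\}$, let $\varepsilon_I^o:=\bigwedge_{i\in I}\chi_i^o\wedge\bigwedge_{i\notin I}\neg\chi_i^o$. Let $\varphi_I$ be the plain formula obtained from $\varphi$ by replacing $\chi_i$ with $\top$ for $i\in I$ and with $\bot$ for $i\notin I$. By \ax{Nor},
\[ \vdash\varepsilon_I^o\to[a]\big(\bar o\to(\varphi\leftrightarrow\varphi_I)\big). \]
Since $\bigvee_o\bar o$ and each $\bigvee_I\varepsilon_I^o$ are theorems, it follows that
\[ \vdash[a]\varphi\leftrightarrow\bigwedge_o\bigwedge_I\big(\varepsilon_I^o\to[a](\bar o\to\varphi_I)\big). \]
Each $[a](\bar o\to\varphi_I)$ is basic, so the right-hand side is reducible.
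\end{proof}

\pa{Completeness, step 3: plans.} Let $\varphi$ be reducible. Define
\[ h_0:=K\varphi,\qquad h_{k+1}:=K\varphi\vee\bigvee_{a\in\Lambda}\Do_ah_k. \]
These formulas are reducible by Lemma~\ref{lem:red}. By induction, $h_k$ holds iff some $\Lambda$-plan of height at most $k$ achieves $\varphi$. Also by induction, \ax{H_0} and \ax{H_1} give $\vdash h_k\to H_\Lambda\varphi$.

Let $M$ be the number of models over the signature. A smallest plan achieving $\varphi$ repeats no model along a branch, so $h_{M+1}\to h_M$ is valid. Hence $K\varphi\to h_M$ and all $\Do_ah_M\to h_M$ with $a\in\Lambda$ are valid. They are reducible, and so they are theorems. Now \ax{Ind} gives $\vdash H_\Lambda\varphi\to h_M$. Thus $H_\Lambda\varphi$ is reducible.

It follows by induction that every formula is reducible. Given a consistent set, replace its members with static equivalents and apply Lemma~\ref{lem:can}. By soundness, the resulting model satisfies the original set. This proves strong completeness. Steps 1 and 2 did not use the principles for $H$, so they also prove the claim for $\LP$.\qed

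\subsection{Proof of Theorem~\ref{thm:cx}}\label{app:cx}

Let $\varphi$ be the input formula and $|\varphi|$ its length. Let $N$ be the number of assignments, which is at most exponential in the size of the input. A system has a description of exponential size, and its law can be tested for recursiveness or unique solvability in exponential time. There are at most doubly exponentially many systems, and at most $N$ with a given law. Each system belongs to at most $N$ worlds.

\pa{Stages.} It is convenient to describe the models that arise from a model $T$ in terms of the systems of $T$. A \emph{stage} $(S,c)$ consists of an assignment $c$ and a non-empty set $S$ of pairs $(\sigma,s)$, where $\sigma$ is a system of $T$ and $s$ is a $c$-solution of $\sigma$. All these $s$ must extend the same observation. The pair $((F,u),s)$ represents the world $(F_c,s)$, so a stage represents a model. The model $T$ itself is represented with $c=\emptyset$.

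An announcement shrinks $S$. By Lemma~\ref{lem:seq}, an experiment $a$ with outcome $o$ leads to $(S',c\cdot a)$, where
\begin{equation}\label{eq:step}
S'=\{(\sigma,t):\sigma\text{ occurs in }S,\ t\text{ is a $(c\cdot a)$-solution of }\sigma,\ t\supseteq o\}.
\end{equation}
We evaluate formulas and build plans directly on stages.

Evaluating $\varphi$ in $T$ generates \emph{calls}, each consisting of an occurrence of a subformula and a stage. The first call is $\varphi$ at $T$. Further calls arise as follows.
\begin{itemize}
\item A Boolean connective or $K$ calls its arguments at the same stage.
\item $[\alpha!]\chi$ calls $\alpha$ at the same stage, and $\chi$ at the restricted stage if that is non-empty.
\item $[a]\chi$ calls $\chi$ at the stage \eqref{eq:step} for each outcome.
\item $H_\Lambda\chi$ calls $\chi$ at every stage reachable by zero or more experiments from $\Lambda$.
\end{itemize}

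\begin{lemma}[Small models]\label{lem:small}
Let $\rho$ be the number of observations. If $\varphi\in\LP$ and $T,w\models\varphi$, then $T',w\models\varphi$ for some $T'\subseteq T$ that contains $w$ and has at most $1+|\varphi|\rho^{|\varphi|}$ systems.
\end{lemma}
\begin{proof}
Each occurrence of a subformula has at most $\rho^{|\varphi|}$ calls. Mark the system of $w$. For each call of a formula $K\chi$ that is false at its stage, choose a pair of that stage that falsifies $\chi$, and mark its system. Let $T'$ consist of the worlds of $T$ with marked systems, and let $S^\circ$ be the set of pairs in $S$ with marked systems.

We claim that, for each call of a formula $\chi$ at $(S,c)$, the formula has the same value in $(S,c)$ and in $(S^\circ,c)$ at every pair of $S^\circ$. We use induction on $\chi$. Atoms and Boolean connectives are immediate. For $K$, a counterexample survives if there was one. Restriction to marked systems commutes with experiments by \eqref{eq:step}, and with an announcement of $\alpha$ by the induction hypothesis for $\alpha$. This settles the two remaining cases. The lemma is the claim for the first call.
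\end{proof}

\pa{Upper bounds.} For $\LP$, guess a model of exponential size as in Lemma~\ref{lem:small}, check that it is in the class, and evaluate the exponentially many calls. This is in NEXPTIME.

For $\LH$ without known laws, guess any model of the class. Its size is at most doubly exponential. By \eqref{eq:step}, a stage reached from $(S,c)$ by one or more experiments is determined by the set of pairs (current assignment, outcome) met on the way, together with the last such pair. So at most $B:=1+N^22^{N^2}$ stages are reachable, and there are at most $|\varphi|B^{|\varphi|}$ calls. To evaluate $H_\Lambda\chi$, first mark the reachable stages throughout which $\chi$ holds. Then repeatedly mark those in which some executable $a\in\Lambda$ leads only to marked stages. All this takes doubly exponential time, so the problem is in 2NEXPTIME.

For known laws, guess a model, which now has exponential size, and evaluate $\varphi$ at a pair of a stage by an alternating procedure. Negation exchanges the two players, and $\wedge$, $K$ and $[a]$ are universal choices. For $[\alpha!]\chi$, guess the restricted set $S'$. Then universally either check, for one pair, that it is in $S'$ iff it satisfies $\alpha$, or continue with $\chi$ in $S'$. In the second case, accept at once if the current pair is not in $S'$.

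It remains to treat $H_\Lambda\chi$. A smallest plan repeats no stage along a branch. Below the root, a stage is determined by its set of systems, its assignment and its observation. Along a branch the sets of systems form a decreasing chain with at most $N$ different members. So the plan has height at most $N^3$.

For arbitrary laws, play at most $N^3$ rounds. In each round the existential player either stops or chooses an executable $a\in\Lambda$, and in the second case the universal player chooses an outcome. At the end, check $\chi$ at a universally chosen pair. The whole procedure runs in alternating exponential time, which equals EXPSPACE \citep{CKS}.

For unique-solution laws, the children of a node have disjoint sets of systems. The nodes containing a given system therefore lie on one branch, and a smallest plan has at most $N(N^3+1)$ nodes. Guess the whole plan, verify that it is one, and check $\chi$ at a universally chosen pair of a leaf. Now each operator of $\varphi$ costs a constant number of alternations, so the problem is in AEXP(poly).

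\pa{Lower bound for $\LP$.} From now on all variables are binary, and $X$ also stands for the formula $X{=}1$. The only observable is an endogenous variable $O$. When there is no other endogenous variable, every law is recursive.

The following problem is NEXPTIME-complete (\citealp{PRA}; see \citealp[Proposition 3.2]{HKLV}). Given a propositional formula $\theta(X_1,\dots,X_n,Y_1,\dots,Y_m)$ and sets $I_1,\dots,I_m\subseteq\{1,\dots,n\}$, decide whether each $Y_j$ can be chosen as a function of $(X_i)_{i\in I_j}$ so that $\theta$ holds for all values of the $X_i$.

Take the $X_i$, the $Y_j$ and controls $C_1,\dots,C_n$ as exogenous variables, and let $\V=\{O\}$. Let $a_i$ set $C_i$ to $1$ and the other controls to $0$. For $I=\{i_1<\dots<i_k\}$, let $\Box_I$ be the string $[a_{i_1}]\cdots[a_{i_k}]$. Put
\[ \varphi_n:=K\bigwedge_i(X_i\leftrightarrow[a_i]O)\ \wedge\ \bigwedge_iK\Box_{\{1,\dots,i-1\}}\neg\Kw X_i, \]
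and consider the formula $\varphi_n\wedge K\theta\wedge\bigwedge_jK\Box_{I_j}\Kw Y_j$.

Suppose that it is satisfied. We have $a_i\cdot a_j=a_j$. So, by the first conjunct of $\varphi_n$, the experiments in $\Box_I$ leave exactly the systems that agree with the actual one on $(X_i)_{i\in I}$. The second conjunct then shows, by induction on $i$, that all values of $(X_1,\dots,X_i)$ occur in the model. The conjunct $K\Box_{I_j}\Kw Y_j$ says that $Y_j$ is a function of $(X_i)_{i\in I_j}$. By $K\theta$, the instance is positive.

Conversely, given suitable functions, take the known law $O=\bigvee_i(C_i\wedge X_i)$. Take one world for each value of $(X_1,\dots,X_n)$, with the prescribed $Y_j$ and all controls at $0$. This model satisfies the formula and lies in all six classes.

\pa{Quantifying with plans.} The other three reductions share a device. The exogenous variables consist of a set $\Reg$ of \emph{registers}, a \emph{gate} $G$, and some \emph{hidden} variables. A \emph{setting} is an assignment with domain $\Reg\cup\{G\}$. It is \emph{open} if $G=1$ and \emph{closed} otherwise. Let $z$ be the setting with all values $0$.

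Vectors of variables are also treated as sets and as binary numbers. Comparisons such as $P=Q$ and $P<Q$ abbreviate plain formulas of polynomial size. For $Z\subseteq\Reg\cup\{G\}$, we write $H_Z$ for the plan operator whose repertoire consists of the $2|Z|$ assignments $X{=}b$ with $X\in Z$ and $b\in\{0,1\}$.

Our formulas will have no announcements and will intervene only on $\Reg\cup\{G\}$. They will mention endogenous variables only inside basic formulas $[a]\theta$. In a model of $K\bar z$, every stage that arises has a set $\Sigma$ of systems and a current setting $c$. By \eqref{eq:step} and induction, the value of such a formula at a pair $(\sigma,s)$ depends only on $\Sigma$, $c$ and $\sigma$. We therefore denote the stage by $(\Sigma,c)$.

Call a setting $c$ \emph{calm} if every system of the model has a $c$-solution, and all these solutions have $O=0$. Put
\[ \fm{Quiet}:=K\bar z\ \wedge\ \Do_z\neg O\ \wedge\ \neg H_{\Reg}\,\neg\!\!\bigwedge_{X\in\Reg,\ b\in\{0,1\}}\!\!\Do_{X=b}\neg O. \]

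\begin{lemma}\label{lem:quiet}
A model of $K\bar z$ satisfies $\fm{Quiet}$ iff all closed settings are calm.
\end{lemma}
\begin{proof}
An experiment that leads to a calm setting is executable, has one outcome and removes no system. If all closed settings are calm, the big conjunction holds at every node of every plan over $\Reg$. So no such plan achieves its negation, and $\fm{Quiet}$ holds.

Conversely, assume $\fm{Quiet}$, so that $z$ is calm. Suppose that some closed setting is not calm, and take a shortest sequence of single-register changes from $z$ to such a setting. All changes but the last form a plan with one branch, which removes no system. Throughout its leaf one of the formulas $\Do_{X=b}\neg O$ is false. This contradicts the last conjunct.
\end{proof}

For $Z\subseteq\Reg$, define
\[ \exists Z\,\varphi:=[G{=}0]H_Z\varphi,\qquad\forall Z\,\varphi:=\neg\exists Z\neg\varphi. \]
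In a model of $\fm{Quiet}$, Lemma~\ref{lem:quiet} shows that $\exists Z\,\varphi$ holds at $(\Sigma,c)$ iff $K\varphi$ holds at $(\Sigma,d)$ for some closed $d$ that agrees with $c$ on $\Reg\setminus Z$.

Call a formula \emph{subjective} if its value does not depend on the actual system. Register atoms and formulas beginning with $K$ or $H$ are subjective. The property is preserved by Boolean connectives and by interventions that close the gate. On subjective formulas, $\exists Z$ and $\forall Z$ act as ordinary quantifiers over the values of $Z$, and they leave $\Sigma$ unchanged. We apply them only to such formulas.

Each reduction has a vector $A$ of registers, whose values we call \emph{addresses}. An experiment \emph{probes} the address $p$ if it leads to an open setting with $A=p$. A plan can move between addresses without probing any others by closing the gate first.

\pa{Lower bound for known recursive laws.} In second-order Boolean logic one quantifies over propositional variables and over Boolean functions. Truth of its sentences is AEXP(poly)-complete, even if function symbols are applied only to propositional variables (\citealp{Luc}; \citealp[Proposition 2.3 and Lemma 3.10]{HKLV}). Let $\Phi$ be such a sentence, written with $\neg$, $\wedge$ and $\exists$. We may assume that each function symbol is quantified once. By repeating arguments, we may also assume that all have the same arity $m$.

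The registers are the propositional variables of $\Phi$ and a vector $A=(J,P)$, where $J$ codes a function symbol and $P$ has $m$ bits. The hidden variables are a bit $E$ and a vector $D$ of the same length as $A$. A system is an \emph{anchor} if $E=1$. Otherwise it is a \emph{token} for the address stored in $D$. Write $\fm{tok}(p)$ for $\neg E\wedge D{=}p$. For plain formulas $\lambda_0,\lambda_1$ in the variables $A,D,E$, put
\begin{align*}
\fm{Tokens}&:=\neg K\neg E\ \wedge\ \forall A\,\neg K\neg\fm{tok}(A),\\
\fm{Law}(\lambda_0,\lambda_1)&:=\forall\Reg\ K\bigwedge_{b\in\{0,1\}}\big(\langle G{=}1\rangle O{=}b\leftrightarrow\lambda_b\big).
\end{align*}
Given $\fm{Quiet}$, the first formula says that there is an anchor, and a token for every address. The second says that, under an open setting, a system has a solution with $O=b$ exactly when $\lambda_b$ holds.

For a set $C$ of addresses, let $\Sigma_C$ consist of all systems of the model except the tokens for addresses in $C$. The set $C$ interprets the function symbols by $f(p)=1$ iff $(f,p)\in C$. Define a translation $*$ that fixes propositional variables, commutes with $\neg$ and $\wedge$, and satisfies
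\begin{align*}
f(\vec x)^*&:=K\neg\fm{tok}(f,\vec x),\qquad\qquad(\exists x\,\psi)^*:=\exists\{x\}\,\psi^*,\\
(\exists f\,\psi)^*&:=[G{=}0,J{=}f]\,H_{P\cup\{G\}}(K\neg E\vee\psi^*).
\end{align*}

\begin{lemma}\label{lem:so}
Let a model satisfy $\fm{Quiet}\wedge\fm{Tokens}$. If $\psi$ has function quantifiers, let it also satisfy $\fm{Law}(\neg\fm{tok}(A),\fm{tok}(A))$. Suppose that $C$ contains no address of a function symbol quantified in $\psi$. Then $\psi^*$ holds at a stage $(\Sigma_C,c)$ iff $\psi$ is true under $C$ and $c$.
\end{lemma}
\begin{proof}
We use induction on $\psi$. By $\fm{Tokens}$, the set $\Sigma_C$ contains no token for an address iff that address is in $C$. This settles $f(\vec x)$. Propositional variables, connectives and $\exists x$ are immediate.

Consider $\exists f\,\psi$. Once $J$ is set to $f$, a plan over $P\cup\{G\}$ can probe only addresses of $f$, and it does not change the propositional variables. A probe separates the remaining tokens for its address (outcome $1$) from all other systems (outcome $0$). So exactly one leaf contains anchors. Its set of systems is $\Sigma_{C\cup C'}$, where $C'$ is the set of addresses probed on the way. The formula $K\neg E$ fails at this leaf and holds at all others. Hence the plan achieves $K\neg E\vee\psi^*$ iff $\psi^*$ holds at this leaf.

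Every set $C'$ of addresses of $f$ arises from some plan, and $C$ contains no address of $f$. So $C\cup C'$ runs through all interpretations of $f$, with the other symbols unchanged. The induction hypothesis applies to $C\cup C'$ and finishes the proof.
\end{proof}

Now let $\V=\{O\}$ and consider
\[ \fm{Quiet}\wedge\fm{Tokens}\wedge\fm{Law}(\neg\fm{tok}(A),\fm{tok}(A))\wedge\Phi^*. \]
The first three conjuncts have a model with a known recursive law. Take the law $O=G\wedge\fm{tok}(A)$, with one world for each value of $(D,E)$ and all other variables at $0$. By Lemma~\ref{lem:so} with $C=\emptyset$, the whole formula is satisfiable iff $\Phi$ is true. This proves AEXP(poly)-hardness, both for recursive and for unique-solution laws.

\pa{Lower bound for known arbitrary laws.} Let $\vartheta(f,g)$ be a formula of second-order Boolean logic without function quantifiers, whose only free symbols are the $m$-ary $f$ and $g$. In round $p=0,\dots,2^m-1$ of a game, player~I chooses $f(p)$ and then player~II chooses $g(p)$. Player~I wins if $\vartheta$ is true at the end.

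Deciding the winner is EXPSPACE-hard. Indeed, take an alternating one-tape machine with binary branching and exponential running time $t$ \citep{CKS}. For $p<t$, let $f(p)$ select the transition at time $p$ if the state is existential, and let $g(p)$ select it otherwise. In the later rounds player~I writes out the computation table, and the moves of player~II are ignored. Let $\vartheta$ say that the table starts correctly, follows the selected transitions, and accepts. As in the Cook--Levin theorem, these conditions concern boundedly many entries at a time. Their positions are related by comparison and increment of binary numbers. Quantifying over the positions gives a formula $\vartheta$ of polynomial size, and player~I wins iff the machine accepts.

We use the previous construction with five function symbols $f_0,f_1,g_0,g_1,\ell$. The tokens for $\ell$ will enforce the order of the moves. Choose plain formulas $\lambda_0,\lambda_1$ of polynomial size that describe the following behaviour under open settings.
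\begin{itemize}
\item At the address $(f_b,p)$, the tokens for $(f_b,p)$ and for $(\ell,p)$ give $O=1$. All other systems give $O=0$.
\item At the address $(g_0,p)$, the tokens for $(\ell,q)$ with $q\le p$ have no solution. For each $b$, the tokens for $(g_b,p)$ give only $O=1-b$. All other systems allow both values.
\item At every other address, all systems give $O=0$.
\end{itemize}
One known law produces this behaviour. Add a second endogenous variable $Y$, and let $O$ copy $Y$. When $O$ has the value $b$, let $F_Y$ return $b$ if either $G=1$ and $\lambda_b$ holds, or $G=b=0$. Let it return $1-b$ otherwise. With one world for each value of $(D,E)$ and all other variables at $0$, we obtain a model of
\[ \xi:=\fm{Quiet}\wedge\fm{Tokens}\wedge\fm{Law}(\lambda_0,\lambda_1). \]
Put
\[ \chi:=\forall\vec x\,\big((f_0(\vec x)\leftrightarrow\neg f_1(\vec x))\wedge(g_0(\vec x)\leftrightarrow\neg g_1(\vec x))\big)\wedge\vartheta(f_1,g_1). \]
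It suffices to show that, in every model of $\xi$, the formula $H_{A\cup\{G\}}(K\neg E\vee\chi^*)$ holds iff player~I has a winning strategy.

Consider a stage whose set of systems is $\Sigma_C$. A probe of $(f_b,p)$ is executable. Its outcome $0$ adds $(f_b,p)$ and $(\ell,p)$ to $C$, and its outcome $1$, if possible, makes $K\neg E$ true. A probe of $(g_0,p)$ is executable iff $(\ell,q)\in C$ for all $q\le p$. It has both outcomes, and outcome $b$ adds $(g_b,p)$ to $C$. All other experiments have one outcome and leave $C$ unchanged.

Suppose that player~I has a winning strategy. For $p=0,1,\dots$, probe $(f_b,p)$, where $b$ is the move that the strategy prescribes, and stop if the outcome is $1$. Otherwise probe $(g_0,p)$, and treat the outcome as the move of player~II. At each leaf of this plan, either $K\neg E$ holds, or $C$ records a complete play won by player~I. In the second case $\chi^*$ holds by Lemma~\ref{lem:so}.

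Otherwise player~II has a winning strategy, since the game is finite. Given any plan, we choose a branch. At probes of $(f_b,p)$, take the outcome $0$, and regard the first such probe for a given $p$ as the move $b$ of player~I in round $p$. When $(g_0,p)$ is probed, executability guarantees that player~I has moved in all rounds $q\le p$. Take the outcome that the strategy of player~II prescribes in reply to those moves.

The leaf of this branch contains the anchors, so $K\neg E$ fails there. If the first conjunct of $\chi$ is true under its set $C$, then $(f_1,g_1)$ is a complete play that follows the strategy, and so $\vartheta(f_1,g_1)$ is false. In either case $\chi^*$ fails by Lemma~\ref{lem:so}, and the plan does not achieve its goal. This proves EXPSPACE-hardness.

\pa{Lower bound for unknown laws.} There is a finite set of tiles, with horizontal and vertical compatibility relations $\mathit{Hor}$ and $\mathit{Ver}$, for which the following problem is 2NEXPTIME-hard (\citealp[Theorem 6.1.2]{BGG}; see \citealp{Kaz}). Given tiles $\kappa_0,\dots,\kappa_{n-1}$, decide whether the torus of side $2^{2^n}$ has a tiling $\tau$ with $\tau(i,0)=\kappa_i$ for all $i<n$.

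Let $\V=\{O\}$. The registers are $A=(J_1,J_2,P)$ and $B=(J_1',J_2',Q)$, where $P$ and $Q$ have $n$ bits. The hidden variables are two vectors $D,D'$, each long enough to code a tile. Put
\[ \fm{Indep}:=\forall\Reg\ K\big([G{=}1]O\leftrightarrow[G{=}1,B{=}0]O\big). \]
In a model of $\fm{Quiet}\wedge\fm{Indep}$, the value of $O$ under an open setting depends only on the system and the address. So each system has a \emph{table} with one bit per address, and a probe reveals one entry of it. The four values of $J=(J_1,J_2)$ divide a table into four tracks of $2^n$ bits. We read the tracks $00,01,10,11$ as numbers $x,y,x',y'$ below $2^{2^n}$, with position $0$ least significant.

Let $\fm{known}:=\Kw[G{=}1]O$. It says that all remaining systems agree at the current address. With $Z:=\{J_2,G\}\cup P$ and $\kappa$ ranging over the tiles, put
\begin{align*}
\fm{All}&:=\forall B\ H_{A\cup\{G\}}\,\forall A\,(\fm{known}\leftrightarrow A\ne B),\\
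\fm{Dep}&:=[J_1{=}0]H_Z\bigvee_\kappa K(D{=}\kappa)\ \wedge\ [J_1{=}1]H_Z\bigvee_\kappa K(D'{=}\kappa).
\end{align*}

We also need arithmetic on the tracks. For tracks $j,k$ and a number $i<n$, define
\begin{align*}
\fm{bit}_j&:=[G{=}0,J{=}j]\,K[G{=}1]O,\\
\fm{bit}_j^Q&:=\exists P\,(P{=}Q\wedge\fm{bit}_j),\\
\fm{eq}(j,k)&:=\forall P\,(\fm{bit}_j\leftrightarrow\fm{bit}_k),\\
\fm{succ}(j,k)&:=\forall Q\,\Big(\fm{bit}_k^Q\leftrightarrow\neg\big(\fm{bit}_j^Q\leftrightarrow\forall P\,(P{<}Q\to\fm{bit}_j)\big)\Big),\\
\fm{num}_i(j)&:=\forall P\,\Big(\fm{bit}_j\leftrightarrow\bigvee\{P{=}p:\text{bit $p$ of $i$ is }1\}\Big).
\end{align*}
Consider a stage whose systems all have the same table. There $\fm{bit}_j$ and $\fm{bit}_j^Q$ read track $j$ at positions $P$ and $Q$. So $\fm{eq}(j,k)$ says that the two tracks are equal, and $\fm{num}_i(j)$ says that track $j$ is $i$. Adding one flips a bit exactly when all lower bits are $1$. So $\fm{succ}(j,k)$ says that track $k$ is track $j$ plus one, modulo $2^{2^n}$.

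Let $\Theta$ be the conjunction of the following formulas, in which the tile relations are written as plain formulas:
\begin{align*}
\fm{eq}(00,10)\wedge\fm{eq}(01,11)&\to K(D{=}D'),\\
\fm{succ}(00,10)\wedge\fm{eq}(01,11)&\to K\,\mathit{Hor}(D,D'),\\
\fm{eq}(00,10)\wedge\fm{succ}(01,11)&\to K\,\mathit{Ver}(D,D'),\\
\fm{num}_i(00)\wedge\fm{num}_0(01)&\to K(D{=}\kappa_i)\qquad(i<n).
\end{align*}
Put $\fm{Match}:=H_{A\cup\{G\}}\big((\forall A\,\fm{known})\wedge\Theta\big)$. The formula
\[ \fm{Quiet}\wedge\fm{Indep}\wedge\fm{All}\wedge\fm{Dep}\wedge\fm{Match} \]
has polynomial size. We show that it is satisfiable iff the required tiling exists.

Suppose that it has a model. The laws are recursive, so the leaves of a plan partition the systems at its root. Fix a system $\sigma$ and an address $q$, and take the plan that $\fm{All}$ provides for $B=q$. In the leaf containing $\sigma$, all tables agree outside $q$, and they do not all agree at $q$. So the table of $\sigma$ with entry $q$ flipped also occurs in the model. The set of tables is thus non-empty and closed under single flips. Hence every quadruple $(x,y,x',y')$ occurs.

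The first plan in $\fm{Dep}$ can probe only the tracks $00$ and $01$. Two systems with the same $(x,y)$ therefore reach the same leaf, and so they have the same tile in $D$. Thus $D=\tau(x,y)$ for some function $\tau$ from the torus to the tiles. In the same way, $D'=\tau'(x',y')$ for some function $\tau'$.

Every system belongs to a leaf of the plan given by $\fm{Match}$. There all tables coincide and $\Theta$ holds. The first line of $\Theta$ therefore gives $\tau=\tau'$. The other lines then show that $\tau$ is a tiling with the prescribed initial tiles.

Conversely, let $\tau$ be such a tiling. For each table $t$, with tracks $x,y,x',y'$, take one world. Its law is $O=G\wedge t(A)$, its hidden values are $D=\tau(x,y)$ and $D'=\tau(x',y')$, and all its other variables are $0$. This model satisfies $\fm{Quiet}$ and $\fm{Indep}$. For $\fm{All}$, probe every address except the value of $B$. For $\fm{Dep}$, probe every address with the given value of $J_1$. For $\fm{Match}$, probe every address. Each leaf of this last plan has one system, and it satisfies $\Theta$ because $\tau$ is a tiling. All laws here are recursive, so 2NEXPTIME-hardness holds for all three kinds of laws.\qed

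\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

For (i), take $\varphi_n$ from the lower bound for $\LP$. It is satisfiable in every class, and each of its models has at least $2^n$ systems. Take such a model, and apply Lemma~\ref{lem:small} to $\chi$ with no observables, so that $\rho=1$. We obtain a submodel with at most $1+|\chi|$ systems that satisfies $\chi$, and hence $\varphi_n$. Thus $1+|\chi|\ge2^n$.

For (ii), take $\psi_n:=\fm{Quiet}\wedge\fm{Indep}\wedge\fm{All}$ from the last reduction. It holds in the model with one world per table, whatever the hidden values are. Each of its models contains all $2^{2^{n+2}}$ tables. If $\chi\in\LP$ is equivalent to $\psi_n$, then Lemma~\ref{lem:small} with $\rho=2$ gives
\[ 2^{2^{n+2}}\le1+|\chi|\,2^{|\chi|}\le2^{2|\chi|}. \]
Hence $|\chi|\ge2^n$.\qed

\end{document}
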